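# Recovery of bilevel causal signals with clustered transitions: a sharp determinant condition on the sampling kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramesh, Atallah and Sun proved that a bilevel causal signal whose transitions are at least $T$ apart is determined by its samples $x*h(nT)$, $n\ge1$, if the causal kernel $h$ is positive on $(0,T)$. We allow the transitions to cluster without raising the sampling rate. A sign condition on determinants formed from $h$ on $(0,mT)$ guarantees recovery of signals with up to $m$ arbitrarily close transitions in every $m$ sampling periods. This condition is necessary for any guarantee that is independent of the rest of the kernel. It is necessary for the kernel itself if $h$ is *tame* (almost everywhere continuous and exponentially decaying) and has minimum phase at one sampling offset. One positive tame kernel determines every bilevel causal signal of lower mean rate less than $1/T$, and no tame causal kernel determines all those of mean rate $1/T$. We also bound the effect of small noise independently of the number of transitions, for separation greater than $T$ and for nonnegative kernels that are bounded below on $(0,T)$ and decrease by a fixed factor over each period.

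## I. Introduction

Fix $T>0$ and put $\tau=1/T$. A *bilevel causal signal* is a function
$$x=\sum_{i\ge1}(-1)^{i-1}\chi_{[t_i,\infty)}$$
whose transition positions $0\le t_1<t_2<\cdots$ are finite in number or tend to infinity. A *causal kernel* is a real, locally integrable function $h$ that vanishes on $(-\infty,0)$. With $H(t)=\int_0^th$, the samples of $x$ are
$$y_n(x):=x*h(nT)=\sum_{i\ge1}(-1)^{i-1}H(nT-t_i),\qquad n\ge1.$$
Let $N(t)$ count the transitions in $[0,t)$. The *maximal local rate of innovation* of $x$ is $R=\sup_i(t_{i+1}-t_i)^{-1}$, and its *lower mean rate* is $\liminf_{t\to\infty}N(t)/t$.

For $1\le m\le\infty$, let $\mathcal B_m$ be the class of bilevel causal signals with the following property: for every integer $k\ge0$ there is an integer $n$, $1\le n\le m$, such that $[kT,(k+n)T)$ contains at most $n$ transitions. These classes increase with $m$, and:

- $\mathcal B_1$ contains every signal with $R\le\tau$;
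- $\mathcal B_m$ contains every signal with at most $m$ transitions in each interval $[kT,(k+m)T)$;
- $\mathcal B_\infty$ contains every signal of lower mean rate less than $\tau$.

Vetterli, Marziliano and Blu [2] introduced signals with finite rate of innovation. They recovered bilevel signals from box-spline samples, with one transition per period, and from hat-spline samples, with two transitions in two periods. Ramesh, Atallah and Sun [1] recovered signals with $R\le\tau$ from any causal kernel that is positive on $(0,T)$, whatever its values beyond $T$. They also noted that their method covers $\mathcal B_1$. Other work handles clusters by using kernels that reproduce polynomials or exponentials [3], or bursts separated by known quiet phases [4]. The general method of [5] takes stable identifiability as a hypothesis. Totally positive kernels give sharp results in linear sampling problems, where the source positions are prescribed [6], [7].

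In this paper we find the condition on the initial segment of a kernel that governs recovery in $\mathcal B_m$. Theorem 1 shows that it is sufficient, and that it is necessary in the two senses described in the abstract. The case $m=1$ of the sufficiency contains the main theorem of [1]. Theorem 2 replaces the maximal local rate by the lower mean rate, and shows that the threshold $\tau$ cannot be improved by any tame causal kernel. Theorem 3 gives, for a class of decreasing kernels, a noise estimate of the kind left for future work in [1].

The sufficiency proof adapts the classical Chebyshev-system argument for the Markov moment problem [8], and applies it from the first point where two signals differ. The determinant inequalities for our examples come from the theory of total positivity [9]–[12]. The converse statements use degree theory and a Lyapunov–Schmidt reduction.

## II. Recovery of bilevel causal signals

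For $n\ge1$ define
$$D_n=\{\mathbf t\in\mathbb R^n:\ 0<t_1<\dots<t_n,\ \ t_i<iT\ \text{for all } i\},$$
$$\Delta_n(\mathbf t)=\det\big(h(jT-t_i)\big)_{j,i=1}^n.$$
We call $h$ **$m$-positive** if, for every finite $n\le m$, the function $\Delta_n$ is nonnegative a.e. on $D_n$ and does not vanish a.e. on any nonempty open subset of $D_n$. This condition involves $h$ only on $(0,mT)$. In particular, $h$ is $1$-positive exactly when $H$ is strictly increasing on $[0,T]$.

We call $h$ **tame** if it is continuous at almost every point and $|h(t)|\le Ce^{-\delta t}$ for $t\ge T$, with some $C,\delta>0$. An offset $u\in(0,T)$ is *regular* if $h$ is continuous at every point $u+kT$, $k\ge0$. We say that $h$ has **minimum phase** at such an offset if
$$Z_u(z)=\sum_{k\ge0}h(u+kT)z^k$$
has no zero in $|z|\le1$.

Our main result is the following.

**Theorem 1.** *Let $h$ be a causal kernel and let $1\le m\le\infty$.*

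*(a) If $h$ or $-h$ is $m$-positive, then distinct signals in $\mathcal B_m$ have distinct sample sequences. For finite $m$, the samples $y_1,\dots,y_{k+m}$ determine a signal in $\mathcal B_m$ on $[0,(k+1)T)$.*

*(b) Suppose that $m$ is finite and that neither $h$ nor $-h$ is $m$-positive. Then there are two signals, each with exactly $m$ transitions, that differ on $[0,T)$ and have the same first $m$ samples. Moreover, some compactly supported causal kernel that agrees with $h$ on $(0,mT)$ gives them identical sample sequences.*

*(c) Suppose that $h$ is tame and has minimum phase at some regular offset. Then $h$ distinguishes the signals in $\mathcal B_m$ if and only if $h$ or $-h$ is $m$-positive.*

By rescaling time, we take $T=1$ in the proofs. Part (a) rests on one lemma.

**Lemma 1.** *Let $h$ be $m$-positive, and let $x\ne\tilde x$ be bilevel causal signals. Let $a$ be the first point where they differ, put $k=\lfloor a\rfloor$, and suppose that $x$ is the one with a transition at $a$. If $x$ has at most $n$ transitions in $[a,k+n)$ for some finite $n\le m$, then $y_j(x)\ne y_j(\tilde x)$ for some $j$ with $k<j\le k+n$.*

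*Proof.* The difference $f=x-\tilde x$ vanishes before $a$, so we may translate and assume $k=0$. Take $n$ as small as possible, and let $a=s_1<s_2<\cdots$ be the transitions of $x$ from $a$ on. Minimality gives $s_{j+1}<j$ for $1\le j<n$. Hence $[a,n)$ contains exactly $s_1,\dots,s_n$. Put $I_i=(s_i,s_{i+1})$ for $i<n$, and $I_n=(s_n,n)$. Then $I_1\times\dots\times I_n\subset D_n$.

On each $I_i$ the signal $x$ is constant, so $f$ does not change sign there. Thus $f=c_i\phi_i$ on $I_i$, where we take $\phi_i=|f|$ and $c_i=\pm1$ if $f$ is not a.e. zero on $I_i$, and $\phi_i=1$ and $c_i=0$ otherwise. Note that $c_1\neq0$. For $1\le j\le n$,
$$y_j(f)=\sum_{i=1}^nA_{ji}c_i,\qquad A_{ji}=\int_{I_i}h(j-t)\phi_i(t)\,dt.$$
By multilinearity,
$$\det A=\int_{I_1\times\dots\times I_n}\Delta_n(\mathbf t)\prod_{i=1}^n\phi_i(t_i)\,d\mathbf t.\tag{1}$$
The product is nonnegative and equals $1$ on some open box. So $\det A>0$, and $Ac\ne0$. ∎

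*Proof of Theorem 1(a).* Changing the sign of $h$ changes only the sign of the samples, so assume that $h$ is $m$-positive. Two distinct signals in $\mathcal B_m$ satisfy the hypothesis of Lemma 1, after being interchanged if necessary. If their first difference lies in $[0,k+1)$ and $m$ is finite, the lemma gives a differing sample of index at most $k+m$. ∎

For the converse, let $\Phi_n(\mathbf t)$ be the vector of the first $n$ samples of the signal with transitions $\mathbf t\in D_n$.

**Lemma 2.** *Suppose that $n$ is the least integer for which neither $h$ nor $-h$ is $n$-positive. Then there are pairs $\mathbf t^\nu,\tilde{\mathbf t}^\nu\in D_n$, converging to a common point as $\nu\to\infty$, such that $\Phi_n(\mathbf t^\nu)=\Phi_n(\tilde{\mathbf t}^\nu)$ and the corresponding signals differ on $[0,1)$.*

*Proof.* If $n\ge2$, choose the sign of $h$ so that $h$ is $(n-1)$-positive. We claim that $\Phi_n$ is not locally injective. Suppose that it is.

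The set $D_n$ is open and convex. We use standard facts about a locally injective continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ (see [13]). Such a map is open, and its local degree is constant. This degree equals the sign of the Jacobian at every point of differentiability where the Jacobian is nonzero.

For a.e. $\mathbf t$, the function $H$ is differentiable with derivative $h$ at all the points $j-t_i$. At such $\mathbf t$ the map $\Phi_n$ is differentiable, being a sum of functions of one variable. Its Jacobian is $(-1)^{n(n+1)/2}\Delta_n(\mathbf t)$. Hence either $\Delta_n\ge0$ a.e. on $D_n$, or $\Delta_n\le0$ a.e. on $D_n$.

Next suppose that $\Delta_n=0$ a.e. on an open box $Q\subset D_n$. Put
$$\varphi(t)=t+\sum_{j=1}^n\int_0^t|h(j-s)|\,ds.$$
In the coordinates $s_i=\varphi(t_i)$, the map $\Phi_n$ is Lipschitz. Since $\varphi$ is absolutely continuous and $\varphi^{-1}$ is Lipschitz, the Jacobian in these coordinates also vanishes a.e. on the box. By the area formula, $\Phi_n(Q)$ is a null set. This contradicts openness.

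If $n=1$, we have shown that $h$ or $-h$ is $1$-positive. If $n\ge2$, then on $\prod_i(i-1,i)$ the matrix is triangular, and $\Delta_n=\prod_ih(i-t_i)$ is positive on a set of positive measure. Hence $h$ is $n$-positive. Either conclusion contradicts the choice of $n$, and the claim follows.

The claim gives pairs of distinct points with the same image that converge to a common point. For $n=1$ the corresponding signals clearly differ on $[0,1)$. For $n\ge2$, suppose that the first difference of such a pair lies in $[k,k+1)$ with $1\le k<n$. Each signal has its first $k$ transitions before time $k$, and so has at most $n-k$ in $[k,n)$. By Lemma 1, one of the first $n$ samples differs, which is a contradiction. ∎

*Proof of Theorem 1(b).* First suppose that $h=0$ a.e. on $(0,1)$. Then $y_1=0$ for every signal. The continuous map from $\{0<t_1<\dots<t_m<1\}$ to $(y_2,\dots,y_m)\in\mathbb R^{m-1}$ is not injective, by invariance of domain. This gives the required pair.

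Otherwise $H$ is continuous and nonconstant on $(0,1)$. For every $\eta>0$ there are then two points of $(0,1)$, less than $\eta$ apart, at which $H$ takes different values. By the intermediate value theorem, every sufficiently small real number has the form $H(u)-H(\tilde u)$ with $u,\tilde u\in(0,1)$ and $|u-\tilde u|<\eta$.

Start from the pairs of Lemma 2, for which $n\le m$. Suppose that we have a sequence of pairs with $l<m$ transitions in $(0,l)$ and equal first $l$ samples, whose transition vectors differ by $o(1)$. Their $(l+1)$-st samples then differ by $o(1)$. We cancel this difference by appending transitions at $l+1-u$ and $l+1-\tilde u$, with $u-\tilde u=o(1)$. The first $l$ samples and the signals on $[0,1)$ are unchanged. Induction on $l$ gives the required pair $x,\tilde x$.

In both cases $f=x-\tilde x$ is supported in $[0,m]$. For a compactly supported causal kernel $g$, define the polynomial
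$$P_g(z)=\sum_{j\ge1}f*g(j)\,z^{j-1}.$$
These polynomials form an ideal of $\mathbb R[z]$, because $P_g$ is linear in $g$ and delaying $g$ by $1$ multiplies $P_g$ by $z$. The choice $g(u)=f(1-u)\chi_{(0,1)}(u)$ gives $P_g(0)=\int_0^1f^2>0$. So the generator of the ideal is coprime to $z$.

Let $h_0=h\chi_{(0,m)}$. Then $z^m$ divides $P_{h_0}$, and by coprimality $P_{h_0}/z^m$ belongs to the ideal. Write it as $P_g$. The kernel $h_0-g(\cdot-m)$ is compactly supported, agrees with $h$ on $(0,m)$, and gives $f$ zero samples. ∎

To keep the kernel fixed, we must correct infinitely many samples by moving transitions. Let $h$ be tame, and let $u$ be a regular offset with $Z_u\not\equiv0$. Choose $r\in(1,e^\delta)$ such that $Z_u$ has no zero on $|z|=r$. Let $\kappa$ be the number of its zeros in $|z|<r$, counted with multiplicity. Let $W$ be the Banach algebra of real power series $c=\sum c_kz^k$ with norm $\|c\|=\sum|c_k|r^k$.

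Consider a signal whose transitions after an integer time $L$ are exactly
$$L+1+i-u,\qquad i\ge0,\tag{2}$$
with jumps $\varepsilon_i=\pm1$. Move the $i$-th of them by $-\varepsilon_ic_i$. If $\|c\|<\min(u,1-u)$, each transition stays in its sampling period. The samples $y_1,\dots,y_L$ do not change, and the series $\sum_{k\ge0}y_{L+1+k}z^k$ changes by
$$\Psi(c)=\sum_{i,k\ge0}\varepsilon_i\big[H(u+k+\varepsilon_ic_i)-H(u+k)\big]z^{i+k}.$$

**Lemma 3.** *For $w$ near $0$ in $W$, there are $c(w)\in W$ and a real polynomial $p(w)$ of degree less than $\kappa$ such that*
$$\Psi(c(w))+p(w)=w.$$
*Both depend continuously on $w$ and vanish at $w=0$. If $\kappa=0$, then $p=0$.*

*Proof.* Put $E(c)=\Psi(c)-Z_uc$. For small $\eta$ and $\|c\|,\|c'\|\le\eta$, integration of $h$ gives
$$\|E(c)-E(c')\|\le\omega(\eta)\|c-c'\|,\qquad \omega(\eta)=\sum_{k\ge0}r^k\sup_{|v|\le\eta}|h(u+k+v)-h(u+k)|.$$
By regularity of $u$ and dominated convergence, $\omega(\eta)\to0$ as $\eta\to0$.

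Write $Z_u=BV$, where $B$ is the monic real polynomial carrying the $\kappa$ zeros. The function $V$ is analytic and zero-free on a disc of radius greater than $r$, so it is invertible in $W$. For $|a|<r$, the map $w\mapsto(w(z)-w(a))/(z-a)$ has norm at most $(r-|a|)^{-1}$ on the complexification of $W$. Hence division by $B$ with remainder is a bounded operation on $W$.

It follows that $(c,p)\mapsto Z_uc+p$ is an isomorphism onto $W$. The contraction principle, applied to the perturbation $E$, proves the lemma. ∎

*Proof of Theorem 1(c).* Sufficiency is part (a). Suppose that neither $h$ nor $-h$ is $m$-positive. Take the pairs $x^\nu,\tilde x^\nu$ from Lemma 2, where $n\le m$, and append to both signals the transitions (2) with $L=n$. This does not change $x^\nu-\tilde x^\nu$. By the exponential decay of $h$, the series
$$w^\nu=\sum_{k\ge0}\big(y_{n+1+k}(x^\nu)-y_{n+1+k}(\tilde x^\nu)\big)z^k$$
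has norm $O(|\mathbf t^\nu-\tilde{\mathbf t}^\nu|)$, which tends to $0$.

Minimum phase allows us to choose $r$ with $\kappa=0$. For large $\nu$, move the appended transitions of $\tilde x^\nu$ according to $c(w^\nu)$. The two signals now have identical samples, and they still differ on $[0,1)$.

Each signal has at most $n-k$ transitions in $[k,n)$ for $0\le k<n$, and one in every later period. So it has at most $l$ transitions in every interval $[k,k+l)$ with $l\ge n$, and it belongs to $\mathcal B_m$. ∎

Lemma 1 also yields a sequential procedure. Let $m$ be finite, let $h$ be $m$-positive, and let $x$ have at most $m$ transitions in every interval $[kT,(k+m)T)$.

**Recovery algorithm.**

- *Step 1.* Set $k=0$.
- *Step 2.* Continue the known signal on $[0,kT)$ by any choice of at most $m$ transitions in $[kT,(k+m)T)$ that reproduces $y_{k+1},\dots,y_{k+m}$.
- *Step 3.* Keep the transitions in $[kT,(k+1)T)$ and discard the others. Increase $k$ by one and return to Step 2.

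Step 2 always has a solution, namely $x$. By Lemma 1, all its solutions agree on the period kept in Step 3. For $m=1$ this is the procedure of [1].

We close the section with a remark on part (c). The minimum-phase hypothesis cannot simply be omitted. Delaying an $m$-positive kernel by $T$ preserves the information in the samples, but makes the kernel vanish on $(0,T)$.

## III. Sampling kernels and the critical mean rate

Suppose that $h>0$ on $(0,T)$ and that $h(s+T)/h(s)$ is strictly decreasing there. Expanding $\Delta_2$ in the two cases $t_2<T$ and $t_2>T$ shows that $h$ is $2$-positive. This covers the hat spline on $(0,2T)$. It also covers every causal kernel that is positive and strictly log-concave on $(0,2T)$, with arbitrary values afterwards.

For gamma kernels we can determine the order exactly. The critical exponent $m-2$ is known for total nonnegativity from Karlin [11] and Khare [12]. We need a version with fixed sampling points and strict inequalities, which we prove by the usual method of dividing and differentiating.

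**Proposition 1.** *Let $h(t)=t^\alpha e^{-\beta t}\chi_{(0,\infty)}(t)$ with $\alpha>-1$ and $\beta>0$, and let $m$ be finite. Then $h$ is $m$-positive if and only if $\alpha>m-2$. If $\beta T>\max(\alpha,0)\ln2$, then $h$ distinguishes the signals in $\mathcal B_m$ if and only if $\alpha>m-2$.*

*Proof.* Take $T=1$. Up to a positive factor, $\Delta_n$ equals $G_n^\alpha(\mathbf t)=\det((j-t_i)_+^\alpha)$, where $s_+^\alpha=0$ for $s\le0$.

Let $\alpha>0$, $n\ge2$ and $t_1<\dots<t_n<n$. Divide column $i$ by $(n-t_i)^\alpha$, so that the last row consists of ones, and subtract consecutive columns. Since
$$-\frac{d}{ds}\frac{(j-s)_+^\alpha}{(n-s)^\alpha}=\alpha(n-j)\frac{(j-s)_+^{\alpha-1}}{(n-s)^{\alpha+1}},$$
we obtain
$$G_n^\alpha(\mathbf t)=\alpha^{n-1}(n-1)!\prod_{i=1}^n(n-t_i)^\alpha\int_{\prod_{i<n}(t_i,t_{i+1})}\frac{G_{n-1}^{\alpha-1}(\mathbf s)\,d\mathbf s}{\prod_{i<n}(n-s_i)^{\alpha+1}}.\tag{3}$$
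If $s_i\ge i$ for some $i$, then $G_{n-1}^{\alpha-1}(\mathbf s)=0$, because columns $i,\dots,n-1$ vanish in their first $i$ rows. If $\mathbf t\in D_n$, the box of integration meets $D_{n-1}$ in a nonempty open set. Induction from $n=1$ therefore gives $G_n^\alpha>0$ on $D_n$ whenever $\alpha>n-2$.

Now suppose that $\alpha\le m-2$. Put $n=\lceil\alpha\rceil+2\le m$ and $\gamma=\alpha-n+2\in(-1,0]$. For $0<s_1<s_2<1$ we have $G_2^\gamma(s_1,s_2)\le0$, since $(1-s_1)(2-s_2)>(1-s_2)(2-s_1)$. Applying (3) $n-2$ times gives $G_n^\alpha\le0$ on the open set $\{0<t_1<\dots<t_n<1\}$. So $h$ is not $m$-positive. Clearly $-h$ is not $m$-positive either.

Finally, suppose that $\beta>\max(\alpha,0)\ln2$. For $u$ close to $1$, the numbers $a_k=h(u+k)$ satisfy $0<a_{k+1}\le\theta a_k$ with some $\theta<1$. For $|z|\le1$, the Eneström–Kakeya argument gives
$$|(1-\theta z)Z_u(z)|\ge a_0-\sum_{k\ge0}(\theta a_k-a_{k+1})=(1-\theta)\sum_{k\ge0}a_k>0.$$
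Thus $h$ is tame and has minimum phase at $u$, and Theorem 1(c) applies. ∎

For unbounded clusters we use the causal probability density $\Lambda$ with Laplace transform $\prod_{k\ge1}(1+s/k^2)^{-1}$. Explicitly,
$$\Lambda(t)=2\sum_{k\ge1}(-1)^{k-1}k^2e^{-k^2t},\qquad t>0.$$
It is the density of a sum of independent exponential variables with means $1/k^2$. It is tame and positive on $(0,\infty)$.

**Theorem 2.** *Let $T>0$.*

*(a) The kernel $\Lambda$ is $\infty$-positive. Every bilevel causal signal of lower mean rate less than $\tau$ is, up to null sets, the only measurable causal function with values in $[0,1]$ that has its samples under $\Lambda$.*

*(b) Let $h$ be any tame causal kernel, and let $R_0>\tau$. There are two distinct bilevel causal signals with identical samples, both of maximal local rate at most $R_0$, and both satisfying $N(t)=\tau t+O(1)$.*

*Proof.* (a) We use two classical results about a causal density $g$ with Laplace transform $\prod_k(1+d_ks)^{-1}$, where $d_k>0$ and $\sum d_k<\infty$. Let $s_1<\dots<s_n$ and $t_1<\dots<t_n$.

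- We have $\det(g(s_j-t_i))\ge0$ (Schoenberg [9]).
- If there are exactly $M\ge2$ factors, this determinant is positive if and only if $s_{i-M}<t_i<s_i$ for all $i$, where $s_l=-\infty$ for $l<1$ (Schoenberg and Whitney [10]; see also [6, Theorem 7]).

Write $\Lambda=\Lambda_1*\Lambda_2$, where $\Lambda_1$ carries the first $n+1$ factors and $\Lambda_2$ the rest. Like $\Lambda$, the density $\Lambda_2$ is positive on $(0,\infty)$. By the Cauchy–Binet formula,
$$\Delta_n(\mathbf t)=\int_{s_1<\dots<s_n}\det\big(\Lambda_2(jT-s_l)\big)\det\big(\Lambda_1(s_l-t_i)\big)\,d\mathbf s.$$
The integrand is nonnegative. For $\mathbf t\in D_n$ it is positive on the box $\max(t_i,(i-1)T)<s_i<iT$. There the first matrix is triangular with positive diagonal, and the second satisfies the Schoenberg–Whitney condition. Hence $\Delta_n>0$ everywhere on $D_n$.

Now take $T=1$. Let $x$ have lower mean rate less than $1$, and let $\tilde x$ be a causal function with values in $[0,1]$ such that $f=x-\tilde x$ is not a.e. zero. Let $s_1$ be the infimum of the essential support of $f$, and let $s_2<s_3<\cdots$ be the transitions of $x$ after $s_1$. Put $k=\lfloor s_1\rfloor$.

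The rate hypothesis gives an $n$ such that at most $n$ of the points $s_i$ lie in $[k,k+n)$. Repeat the proof of Lemma 1 with these points. The function $f$ has one sign on each $I_i$, because $x$ is constant there and $0\le\tilde x\le1$. The integral (1) is positive because $\Delta_n>0$ on $D_n$ and no $\phi_i$ vanishes a.e. So some sample of $f$ is nonzero.

(b) Take $T=1$. The case $h=0$ a.e. is trivial. Otherwise, since almost every offset is regular, we can choose a regular $u$ with $Z_u\not\equiv0$. Take $r$ and $\kappa$ as in Lemma 3. Fix $\sigma\in(1/R_0,1)$ and an integer $L$ with $(L+\kappa+2)\sigma<L$. Put
$$\mathbf t^0=(\sigma,2\sigma,\dots,(L+\kappa+1)\sigma).$$

For $\mathbf t$ near $\mathbf t^0$, let $x_{\mathbf t}$ have the transitions $\mathbf t$ followed by those in (2). The series
$$w(\mathbf t)=\sum_{k\ge0}\big(y_{L+1+k}(x_{\mathbf t^0})-y_{L+1+k}(x_{\mathbf t})\big)z^k$$
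depends continuously on $\mathbf t$ in $W$, and $w(\mathbf t^0)=0$. Move the transitions (2) of $x_{\mathbf t}$ according to $c(w(\mathbf t))$, and call the result $x'_{\mathbf t}$. By Lemma 3,
$$\sum_{k\ge0}y_{L+1+k}(x'_{\mathbf t})z^k=\sum_{k\ge0}y_{L+1+k}(x_{\mathbf t^0})z^k-p(w(\mathbf t)).$$

Thus all the samples of $x'_{\mathbf t}$ are determined by its first $L$ samples and the $\kappa$ coefficients of $p(w(\mathbf t))$. These $L+\kappa$ numbers depend continuously on the $L+\kappa+1$ parameters $\mathbf t$. By invariance of domain, two distinct parameter vectors, as close to $\mathbf t^0$ as we please, give the same numbers.

The corresponding signals are distinct and have identical samples. Their gaps exceed $1/R_0$, and they have exactly one transition in each period after time $L$. ∎

Part (b) shows that the condition $R\le\tau$ in [1] cannot be replaced by $R\le R_0$, with $R_0>\tau$, for any tame kernel.

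Some restriction on the growth of $h$ is needed for this conclusion. Take $T=1$ and $h(t)=e^{t^2}$ for $t>0$. The difference $f$ of two distinct bilevel causal signals vanishes before some $a$, and is constantly $1$ or $-1$ on an interval $(a,a+2\eta)$. Hence
$$|y_n(f)|\ge\eta e^{(n-a-\eta)^2}-ne^{(n-a-2\eta)^2}>0$$
for large $n$, whatever the rates of the two signals.

## IV. Stable recovery of bilevel causal signals

Example 1 of [1] shows that small sample errors can accumulate over many transitions. We now show that this does not happen for a class of decreasing kernels, under any amount of oversampling.

**Theorem 3.** *Let $h\ge0$ be a causal kernel. Suppose that $h\ge b>0$ a.e. on $(0,T)$, and that $h(t+T)\le\rho h(t)$ for a.e. $t>0$, where $0<\rho<1$. Put*
$$K=\frac{1+\rho}{b(1-\sqrt\rho)^2}.$$
*Let $x,\tilde x$ be bilevel causal signals of maximal local rate at most $R_0<\tau$. If $\sup_n|y_n(x)-y_n(\tilde x)|\le\epsilon$ and $K\epsilon<\min(1/R_0-T,\,T)$, then*
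$$\int_{(n-1)T}^{nT}|x-\tilde x|\le K\epsilon\qquad\text{for all }n\ge1.$$

*Proof.* Take $T=1$. Put $f=x-\tilde x$, $e_n=\int_{n-1}^n|f|$ and $\gamma=\min(1/R_0-1,1)$. We argue by induction, starting from $e_0=0$. Assume that $e_j\le K\epsilon$ for $j<n$.

First we show that $f$ does not change sign on $[j-1,j)$ for any $j\le n$. Suppose that it does. Each signal has at most one transition in this period, so both must have one in $(j-1,j)$, and in opposite directions. They therefore differ at time $j-1$. Both are constant on $[j-1/R_0,\,j-1]$. Hence $e_{j-1}\ge\gamma>K\epsilon$, which is a contradiction.

Let $g=h-\rho h(\cdot-1)$. Then $g\le0$ a.e. on $(1,\infty)$, and $|f*g(j)|\le(1+\rho)\epsilon$. Since $f$ has one sign on $[j-1,j)$ and $g(j-t)\le0$ for a.e. $t<j-1$,
$$|f*g(j)|\ge\int_0^j|f(t)|\,g(j-t)\,dt,\qquad j\le n.\tag{4}$$
Put $\lambda=\rho^{-1/2}$. For a.e. $u\in(0,1)$ and every $l\ge0$,
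$$\sum_{k=0}^l\lambda^kg(u+k)=\lambda^lh(u+l)+(1-\sqrt\rho)\sum_{k=0}^{l-1}\lambda^kh(u+k)\ge(1-\sqrt\rho)\,b.$$
Multiply (4) by $\lambda^{j-n}$ and sum over $1\le j\le n$. This gives
$$\frac{(1+\rho)\epsilon}{1-\sqrt\rho}\ge(1-\sqrt\rho)\,b\sum_{i=1}^n\lambda^{i-n}e_i\ge(1-\sqrt\rho)\,b\,e_n.$$
Hence $e_n\le K\epsilon$. ∎

Consequently, suppose that the samples of $x$ are corrupted by noise of size at most $\epsilon/2$. Then every signal of maximal local rate at most $R_0$ that fits the noisy samples to within $\epsilon/2$ satisfies the bound of Theorem 3.

**Example.** The hypothesis $\rho<1$ cannot be relaxed to $\rho\le1$, even with oversampling. We adapt Example 1 of [1]. Let $T=1$, $h=\chi_{[0,4)}$ and $0<\eta\le1/2$. Let $x$ and $\tilde x$ have transitions at $2i$ and at $2(1+\eta)i$, $i\ge1$, respectively. Both have maximal local rate at most $1/2$, and their samples differ by at most $2\eta$. For $i=\lceil1/\eta\rceil$, however, the signals differ on the whole period $[2i+3,2i+4)$.

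## V. Conclusion

Positivity of a causal kernel on one sampling period is the first of a sequence of determinant conditions. For finite $m$, the $m$-th condition characterizes, up to sign, the segments on $(0,mT)$ that guarantee recovery in $\mathcal B_m$ for every continuation of the kernel. For tame kernels with minimum phase at one regular offset, it characterizes recovery by the kernel itself. The kernel $\Lambda$ satisfies all the conditions and determines every bilevel causal signal of lower mean rate less than the sampling rate. No tame causal kernel does the same at mean rate equal to the sampling rate.

We have not characterized recovery for an arbitrary fixed kernel, and our noise estimate covers only separated transitions. Both questions remain open here.
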